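\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\maxmab}{\textsc{MaxMAB}}
\newcommand{\allpay}{\textsc{All-Plays-Cost}}
\newcommand{\onlymax}{\textsc{Only-Max-Costs}}
\newcommand{\oneat}{\textsc{One-at-a-Time}}
\newcommand{\simult}{\textsc{Simultaneous}}
\newcommand{\lpavg}{\mathrm{LP}_{\mathrm{avg}}}
\newcommand{\lpslot}{\mathrm{LP}_{\mathrm{slot}}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\policybox}[1]{\begin{center}\fbox{\begin{minipage}{6in}\small #1\end{minipage}}\end{center}}

\begin{document}

\title{Improved Approximation Algorithms for Bayesian Bandits\\ with Simultaneous Plays and Non-linear Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
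\maketitle

\begin{abstract}
We study the finite-horizon Bayesian bandit problem \maxmab, in which up to $K$ arms are played in each time slot and only the largest observed value is collected. Guha and Munagala gave a $(4+\eps)$-approximation when the plays of a slot are observed one at a time. When the plays must be made simultaneously, their factor against the same benchmark is $210$, and they left its improvement as an open question.

We give polynomial time policies that play simultaneously and beat both bounds. The first is an irrevocable $3.8$-approximation for every $K$. The second has ratio $e/(e-1)+O(\sqrt{\log K/K})$, uniformly in the horizon, the number of arms and the priors. The constant $e/(e-1)$ is optimal: as $K$ grows, it is exactly the worst-case ratio between the optimum rewards in the two feedback models. Both results allow budgets, and extend from the maximum to all weighted coverage rewards. When only the collected value is charged to a budget, we reduce the factor from $20+\eps$ to $9.2$.

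The first policy runs $K$ independent queues of arms, and spreads out their rewards by starting each queue in a stationary state. The second rests on a stability property of the time-indexed relaxation: removing a small fraction of the horizon costs only a small fraction of its value.
\end{abstract}

\section{Introduction}
A decision maker who can try several uncertain alternatives at once often benefits only from the best of them. A packet sent along several routes needs to arrive once, and a user shown several offers accepts at most one. Every trial still reveals information, and every trial may consume a budget. The trials made together should therefore be useful for learning without duplicating each other's rewards.

\paragraph{The \maxmab\ Problem.}
Guha and Munagala~\cite{GM,GMconf} model this situation as follows. There are $n$ independent arms and $T$ time slots. Arm $i$ produces nonnegative i.i.d.\ values from a distribution with an unknown parameter, over which a prior is given. In each slot a policy plays at most $K$ distinct arms, updates their posteriors, and earns the maximum of the observed values. The goal is to maximize the expected total reward. An algorithm is efficient if it runs in time polynomial in $T$ and in the total size of the posterior state spaces of the individual arms.

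\paragraph{Collisions.}
When rewards are additive, it suffices to find a stopping rule for each arm and to run these rules as early as possible~\cite[Section~3]{GM}. For the maximum, two requirements conflict. An arm that will be valuable for a long time should start early. Arms that are valuable only briefly should start at different times, since otherwise their rewards fall in the same slots. We usually cannot tell the two kinds apart before playing them. The simultaneous policy of~\cite{GM} avoids collisions by subsampling, truncating and stalling the arms, and each of these steps loses a constant factor. We avoid collisions by keeping the plays of a slot independent and controlling their distribution over time.

\subsection{An Outline of the Method}
We follow the three steps of the framework in~\cite{GM}.
\begin{description}
\item[Single-arm Policies:] We write the maximum as a weighted sum of threshold events. The probability that a play crosses a given threshold is a supermartingale. This is the only property of Bayesian updating that our two main policies use.
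\item[Linear Programs:] For general $K$ we use the relaxation of~\cite{GM}, which averages over the horizon. Its gap tends to $e$ as $K$ grows. To go below $e$ we use a relaxation with one constraint per slot.
\item[Scheduling:] For general $K$ we divide the arms among $K$ machines and mix two ways of ordering a machine. One favors long runs of plays and the other favors short runs. For large $K$ we run the single-arm policies independently, and keep a few slots in reserve for the occasions when they ask for more than $K$ plays. The main step is to prove that this reserve is cheap.
\end{description}

\subsection{Problem Variants, Results, and Roadmap}
There are two feedback models in~\cite{GM}. With \oneat\ feedback, each outcome is seen before the next arm of the same slot is selected. With \simult\ feedback, all arms of a slot are selected in advance. There are also two budget models. In \allpay, every play is charged to the budget of its arm; this includes the case of no budgets. In \onlymax, only the collected value is charged.

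As in~\cite{GM}, all ratios below are measured against $\OPT$, the optimum with \oneat\ feedback. All of our policies need only \simult\ feedback.

\begin{center}
\begin{tabular}{llccc}
\hline
Budgets & Feedback & \cite[Section~6]{GM} & Every $K$ & $K\to\infty$\\
\hline
\allpay & \oneat & $4+\eps$ & $3.8$ & $e/(e-1)$\\
\allpay & \simult & $210$ & $3.8$ & $e/(e-1)$, optimal\\
\onlymax & \oneat & $20+\eps$ & $9.2$ & \\
\onlymax & \simult & $O(1)$ & $9.2$ & \\
\hline
\end{tabular}
\end{center}

\paragraph{Any Number of Plays.}
In Section~\ref{sec:all} we prove the factor $3.8$ (Theorem~\ref{thm:all}). The policy is \emph{irrevocable}, meaning that the plays of each arm occupy consecutive slots.

\paragraph{Many Plays.}
In Section~\ref{sec:large} we first give an irrevocable $(e+o(1))$-approximation, which is tight against the relaxation of~\cite{GM} (Theorem~\ref{thm:e}). We then give a policy that earns at least $(1-1/e-11\sqrt{\ln K/K})\,\OPT$ (Theorem~\ref{thm:large}). No \simult\ policy has a better limiting constant, whatever its running time (Theorem~\ref{thm:tight}).

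\paragraph{Charging Only the Maximum.}
In Section~\ref{sec:omc} we reduce \onlymax\ to \allpay\ and obtain the factor $9.2$ (Theorem~\ref{thm:omc}).

\subsection{Related Work}
The bounds of~\cite{GM} are the best that we know of for \maxmab. Guha has recently improved the budgeted learning and delayed feedback results of that paper~\cite{G1,G2}. For additive rewards, irrevocable policies were introduced by Farias and Madan~\cite{FM}. Time-indexed relaxations give constant factors for arbitrary Markovian arms~\cite{GKMR,Ma}, and are asymptotically exact when the horizon is fixed and $K$ grows in proportion to $n$~\cite{HF,BS}. Our error term does not depend on $T$ or $n$.

For a single slot, \maxmab\ is a stochastic submodular maximization problem. In that case non-adaptive selection is within $e/(e-1)$ of adaptive selection~\cite{AN}, and the best non-adaptive set has an approximation scheme~\cite{Chen}. Theorem~\ref{thm:large} extends the first statement, for large $K$, to arms that are learned and depleted over time. Sums of maxima, which form the class of rewards that we treat, are studied from the viewpoint of regret in~\cite{PRVC}.

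Several ingredients are borrowed. Lemma~\ref{lem:early} is the principle behind the truncation arguments of~\cite{FM,GM}. We divide arms among machines by Graham's rule~\cite{Graham}, and Lemma~\ref{lem:stationary} is a cyclic form of the equilibrium delay of renewal theory~\cite{Feller}. Comparing independent coverage with a truncated sum is standard~\cite{AS}, as is thinning an LP solution to avoid overflow. Random offsets have been used to schedule submodular rewards in blocking bandits~\cite{PC}.

\section{Preliminaries: Rewards, Policies and Relaxations}
\label{sec:prelim}
Throughout, $h(x)=1-e^{-x}$. This function is increasing and concave, $h(0)=0$, and $\int_0^1h(x)\,dx=1/e$.

\subsection{State Spaces and Coverage Rewards}
Arm $i$ has a finite acyclic state space with root $\rho_i$. A play in state $u$ moves the arm to state $v$ with probability $p_{uv}$, and we call the transition the \emph{outcome} of the play. A state without outgoing transitions is \emph{exhausted} and cannot be played.

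There is an explicit list of \emph{targets} $a$ with weights $w_a\ge0$. Each outcome \emph{covers} a given set of targets. The reward of a slot is the total weight of the targets covered by at least one play in that slot. Let $c_a(u)$ be the probability that a play in state $u$ covers $a$, with $c_a(u)=0$ if $u$ is exhausted. We assume that
\begin{equation}\label{eq:super}
c_a(u)\ \ge\ \sum_v p_{uv}\,c_a(v)\qquad\text{for all targets $a$ and states $u$.}
\end{equation}
Sections~\ref{sec:all} and~\ref{sec:large} apply to every such instance.

\paragraph{Example: \maxmab.}
Here a state is the multiset of values observed from the arm. Let $0=v_0<v_1<\dots<v_d$ include all possible payoffs. Give target $a\in\{1,\dots,d\}$ the weight $v_a-v_{a-1}$, and let a play cover $a$ if it pays at least $v_a$. The covered weight in a slot is then the largest payoff. Moreover,
\[
c_a(u)=\sum_q \Pr[\text{next value is }q\mid u]\cdot\mathbf 1[\text{value $q$ pays at least $v_a$ in state $u$}].
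\]
By Bayes' rule each probability is a martingale. In \allpay, spending the budget can lower the payoff of $q$ or exhaust the arm, but it cannot raise the payoff. So each indicator is nonincreasing along every path, and \eqref{eq:super} holds.

\subsection{Single-Arm Policies}
We draw the sequence of outcomes of each arm in advance, and extend it past exhaustion by outcomes that cover nothing. A \emph{single-arm policy} decides in each slot whether to play its arm, using only private coins and the outcomes that it has seen. Fix an arm, and let $\mathcal G_j$ be the $\sigma$-field generated by the coins and the first $j$ outcomes.

\begin{lemma}\label{lem:early}
Let $\sigma\le\nu$ be bounded stopping times for $(\mathcal G_j)$, and let $A\in\mathcal G_\sigma$. For every target $a$,
\[
\Pr[A\text{, and outcome }\nu+1\text{ covers }a]\ \le\ \Pr[A\text{, and outcome }\sigma+1\text{ covers }a].
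\]
\end{lemma}
\begin{proof}
Let $u_j$ be the state after $j$ outcomes. The two sides equal $\E[\mathbf 1_Ac_a(u_\nu)]$ and $\E[\mathbf 1_Ac_a(u_\sigma)]$. By \eqref{eq:super}, $c_a(u_j)$ is a supermartingale, so optional stopping applies.
\end{proof}

\subsection{Two Weakly Coupled Relaxations}
Take one single-arm policy for each arm. Let $x(t)$ be the expected number of plays that they make in slot $t$, and let $y_a(t)$ be the expected number of these plays that cover $a$. Put
\[
\bar y=\frac1T\sum_{t=1}^Ty(t),\qquad \Phi(y)=\sum_a w_a\min\{1,y_a\}.
\]
The function $\Phi$ is monotone, concave and subadditive. Maximizing over the policies, we define
\begin{align*}
\lpslot(T)&=\max\Big\{\sum_{t=1}^T\Phi(y(t))\ \Big|\ x(t)\le K\text{ for all }t\Big\},\\
\lpavg&=\max\Big\{T\,\Phi(\bar y)\ \Big|\ \sum_{t=1}^Tx(t)\le KT\Big\}.
\end{align*}
Both are linear programs of polynomial size. Let $f(u,t)$ and $z(u,t)$ be the probabilities of being in state $u$ and of playing in state $u$ in slot $t$. The constraints for arm $i$ are
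\[
f(u,1)=\mathbf 1[u=\rho_i],\qquad 0\le z\le f,\qquad f(v,t+1)=f(v,t)-z(v,t)+\sum_uz(u,t)p_{uv},
\]
with $z=0$ at exhausted states. Every policy satisfies these constraints, and every solution is realized by playing with probability $z(u,t)/f(u,t)$. The quantities $x$ and $y$ are linear in $z$.

For \maxmab, $T\Phi(\bar y)$ is the largest expected value of a fractional selection of the observed payoffs whose expected size is at most $T$; the best selection takes the largest payoffs first. Thus $\lpavg$ is the relaxation \textsc{LPMaxMab} of~\cite{GM}.

\begin{lemma}\label{lem:relax}
$\OPT\le\lpslot(T)\le\lpavg$.
\end{lemma}
\begin{proof}
The optimal policy induces a single-arm policy for arm $i$ if we regard the outcomes of all other arms as coins. These policies satisfy $x(t)\le K$. By the union bound, the optimal policy covers $a$ in slot $t$ with probability at most $\min\{1,y_a(t)\}$. The second inequality follows from the concavity of $\Phi$.
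\end{proof}

\section{Irrevocable Policies for Any Number of Plays}
\label{sec:all}
Fix an optimal solution of $\lpavg$. Waiting affects neither its objective nor its constraint, so we remove all waits. The policy of arm $i$ then becomes a \emph{job} that makes a random number $L_i\in\{0,\dots,T\}$ of consecutive plays. Different jobs use independent coins. The \emph{load} of job $i$ is $m_i=\E[L_i]/T\le1$, and $\sum_im_i\le K$.

\paragraph{Roadmap:}
Section~\ref{sec:machines} assigns the jobs to machines and reduces the analysis to the distribution of the start time of a single job. Section~\ref{sec:orders} analyzes two ways of ordering a machine, and Section~\ref{sec:final} combines them.

\subsection{Independent Machines and the Yield of a Job}
\label{sec:machines}
Take the jobs in nonincreasing order of load, and give each to the least loaded of $K$ machines. If a machine ends with load below $1$, add an independent dummy job that brings its load to $1$. The dummy has length $T$ or $0$, and the machine idles while running it. The total load $m$ of each machine now satisfies
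\begin{equation}\label{eq:lpt}
1\le m\le 2,\qquad\text{and}\qquad m-m_i\le1\ \text{ for every job $i$ on the machine.}
\end{equation}
This is clear if a dummy was added. Otherwise the last job assigned to the machine is its smallest, and just before that assignment its load was at most the average, which is at most $1$.

Each machine will run its jobs one after another until the horizon ends. Let $D_i$ be the number of slots that pass before job $i$ starts, so that its $k$th play is due in slot $D_i+k$. In our schedules $D_i$ is independent of the coins and outcomes of job $i$.

Let $\gamma_{ia}(k)$ be the probability that $L_i\ge k$ and the $k$th outcome of arm $i$ covers $a$. Since $\{L_i\ge k\}\in\mathcal G_{k-1}$, Lemma~\ref{lem:early} gives $\gamma_{ia}(k+1)\le\gamma_{ia}(k)$. Hence the numbers
\[
b_{ia\ell}=\frac{\ell}{T}\big(\gamma_{ia}(\ell)-\gamma_{ia}(\ell+1)\big),\qquad \ell=1,\dots,T,
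\]
are nonnegative. As $\gamma_{ia}(T+1)=0$, they satisfy $\sum_{i,\ell}b_{ia\ell}=\bar y_a$. They decompose the reward of a job into layers, where layer $\ell$ is constant over the first $\ell$ plays.

\begin{definition}
For $1\le\ell\le T$, the \emph{intensity} and the \emph{yield} of layer $\ell$ of job $i$ are
\[
\psi_{i\ell}(t)=\frac T\ell\Pr[t-\ell\le D_i<t],\qquad Y_i(\ell)=\frac1T\sum_{t=1}^Th(\psi_{i\ell}(t)).
\]
\end{definition}

With this notation, for $t\le T$,
\begin{equation}\label{eq:layers}
\Pr[\text{job $i$ covers $a$ in slot $t$}]=\sum_{s<t}\Pr[D_i=s]\,\gamma_{ia}(t-s)=\sum_\ell b_{ia\ell}\,\psi_{i\ell}(t).
\end{equation}

\begin{lemma}\label{lem:yield}
Let $M_a=\max\{1,\bar y_a\}$. If the machines run independently, the expected reward is at least
\[
T\sum_a\frac{w_a}{M_a}\sum_{i,\ell}b_{ia\ell}\,Y_i(\ell).
\]
\end{lemma}
\begin{proof}
A machine makes at most one play in slot $t$, so it covers $a$ with probability equal to the sum of \eqref{eq:layers} over its jobs. By independence and $1-x\le e^{-x}$, some machine covers $a$ with probability at least
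\[
h\Big(\sum_{i,\ell}b_{ia\ell}\psi_{i\ell}(t)\Big)\ \ge\ h\Big(\sum_{i,\ell}\frac{b_{ia\ell}}{M_a}\psi_{i\ell}(t)\Big)\ \ge\ \sum_{i,\ell}\frac{b_{ia\ell}}{M_a}\,h(\psi_{i\ell}(t)).
\]
The last step uses concavity and $h(0)=0$, since the coefficients sum to at most $1$. Multiply by $w_a$ and sum over $a$ and $t$.
\end{proof}

\subsection{Two Ways to Order a Machine}
\label{sec:orders}
Fix a machine, and number its jobs $1,\dots,r$, including the dummy if there is one.

\paragraph{Random Order.}
Give the jobs independent uniform labels in $[0,1]$. Run them in increasing order of label, starting in the first slot. This rule is good for long layers.

\begin{lemma}\label{lem:random}
Under random order, $Y_i(\ell)\ge\dfrac{\ell}{eT}$.
\end{lemma}
\begin{proof}
If job $i$ has label $u$, then by \eqref{eq:lpt} the conditional mean of $D_i$ is at most $uT$. For $t\le\ell$ we have $\psi_{i\ell}(t)=\frac T\ell\Pr[D_i<t]$, which is nondecreasing in $t$. Put $\xi_t=(t-\frac12)/\ell$. For every integer $\tau\le\ell$, Jensen's inequality gives
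\[
\sum_{t=1}^\tau\psi_{i\ell}(t)=\frac T\ell\,\E[(\tau-D_i)^+]\ \ge\ \frac T\ell\int_0^1(\tau-uT)^+du=\frac{\tau^2}{2\ell}=\sum_{t=1}^\tau\xi_t.
\]
The slopes $h'(\psi_{i\ell}(t))$ are nonnegative and nonincreasing for $t\le\ell$. By concavity and summation by parts,
\[
\sum_{t=1}^\ell\big(h(\psi_{i\ell}(t))-h(\xi_t)\big)\ \ge\ \sum_{t=1}^\ell h'(\psi_{i\ell}(t))\,(\psi_{i\ell}(t)-\xi_t)\ \ge\ 0.
\]
The midpoint rule overestimates the integral of a concave function, so $\sum_{t\le\ell}h(\xi_t)\ge\ell/e$.
\end{proof}

\paragraph{Stationary Order.}
Independently of the jobs, choose a pair $(j,d)$, where $j$ is a job and $0\le d<T$, with probability $\Pr[L_j>d]/(mT)$. These probabilities sum to $1$. Idle for $d$ slots, and then run the jobs in the cyclic order $j+1,\dots,r,1,\dots,j$. In effect, the machine behaves as if it had been cycling through its jobs forever and were still finishing an earlier copy of job $j$. This rule is good for short layers.

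\begin{lemma}\label{lem:stationary}
Let $W=L_1+\dots+L_r$. Under stationary order, $\Pr[D_i=s]=\Pr[W>s]/(mT)$ for every job $i$ and every integer $s\ge0$.
\end{lemma}
\begin{proof}
List the jobs cyclically backwards from $i$, as $j_1=i-1,\ j_2=i-2,\ \dots,\ j_r=i$. Put $C_k=L_{j_1}+\dots+L_{j_k}$, so that $C_0=0$ and $C_r=W$. If the chosen pair is $(j_k,d)$, then $D_i=d+C_{k-1}$. Since $L_{j_k}$ and $C_{k-1}$ are independent,
\[
mT\cdot\Pr[D_i=s]=\sum_{k=1}^r\sum_{d=0}^s\Pr[L_{j_k}>d]\,\Pr[C_{k-1}=s-d]=\sum_{k=1}^r\Pr[C_{k-1}\le s<C_k]=\Pr[W>s].\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:busy}
Let $\beta=\E[\min\{W,T\}]/T$. Then $\beta\,h(x/m)\ge h(x/2)$ for all $x\in[0,1]$.
\end{lemma}
\begin{proof}
We have $(1-W/T)^+\le\prod_j(1-L_j/T)$. Taking expectations,
\[
1-\beta\ \le\ \prod_j(1-m_j)\ \le\ (1-m_1)\,e^{m_1-m}\ \le\ \frac{2-m}{e}.
\]
The last step holds because $(1-p)e^p$ decreases on $[0,1]$, and $m_1\ge m-1\ge0$ by \eqref{eq:lpt}. So $\beta\ge(e-2+m)/e$.

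It remains to check that $(e-2+m)\,h(x/m)$ is nonincreasing in $m\in[1,2]$, since its value at $m=2$ is $e\,h(x/2)$. With $z=x/m$, its derivative is
\[
e^{-z}\Big(e^z-1-z-(e-2)\frac zm\Big).
\]
As $0\le z\le1/m\le1$, we have $e^z-1-z\le(e-2)z^2\le(e-2)z/m$. So the derivative is at most $0$.
\end{proof}

\begin{lemma}\label{lem:cyclic}
Let $c=1-e^{-1/2}$. Under stationary order, $Y_i(\ell)\ge c-(3c-1)\dfrac\ell T$.
\end{lemma}
\begin{proof}
For $z\in\{0,\dots,T\}$, let $n_t(z)$ be the number of integers $s$ with $0\le s<z$ and $t-\ell\le s<t$. Define
\[
G(z)=\frac1T\sum_{t=1}^Th\Big(\frac{n_t(z)}{m\ell}\Big).
\]
Let $Z=\min\{W,T\}$. Lemma~\ref{lem:stationary} gives $\psi_{i\ell}(t)=\E[n_t(Z)]/(m\ell)$. So $Y_i(\ell)\ge\E[G(Z)]$ by Jensen's inequality.

Raising $z$ by one increases $n_t$ exactly for $t=z+k$ with $1\le k\le\ell$, and $n_{z+k}(z)=\min\{z,\ell-k\}$. Therefore
\[
G(z+1)-G(z)=\frac1T\sum_{k=1}^{\min\{\ell,\,T-z\}}\left[h\Big(\frac{\min\{z,\ell-k\}+1}{m\ell}\Big)-h\Big(\frac{\min\{z,\ell-k\}}{m\ell}\Big)\right].
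\]
Each term is nonnegative and nonincreasing in $z$, and the number of terms is nonincreasing in $z$. Thus $G$ is concave. Since $G(0)=0$, we get $\E[G(Z)]\ge\beta\,G(T)$. Using $n_t(T)=\min\{t,\ell\}$ and Lemma~\ref{lem:busy},
\[
Y_i(\ell)\ \ge\ \frac1T\sum_{t=1}^Th\Big(\frac{\min\{t,\ell\}}{2\ell}\Big)\ \ge\ \frac\ell T\int_0^1h(x/2)\,dx+\Big(1-\frac\ell T\Big)c.
\]
The integral equals $1-2c$, which proves the lemma.
\end{proof}

\subsection{The Final Policy}
\label{sec:final}
\policybox{\textbf{Policy \textsc{Machines}}
\begin{enumerate}
\item Solve $\lpavg$, and assign the jobs to $K$ machines as in Section~\ref{sec:machines}.
\item Toss one coin. With probability $0.33$ all machines use random order. Otherwise all machines use stationary order.
\item Run the machines independently and in parallel until slot $T$ ends.
\end{enumerate}}

\begin{theorem}\label{thm:all}
For every $K$, Policy \textsc{Machines} is irrevocable, uses only \simult\ feedback, and can be computed in polynomial time. Its expected reward is at least $\lpavg/3.8\ge\OPT/3.8$.
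\end{theorem}
\begin{proof}
Each machine selects its play from the outcomes of earlier slots, and each job runs without interruption. The distribution of $L_i$ is found by dynamic programming over states, slots and play counts.

We have $0.33/e>0.1213$ and $0.67(3c-1)<0.1209$. By Lemmas~\ref{lem:random} and~\ref{lem:cyclic}, every yield, averaged over the coin, is at least
\[
0.67c+\Big(\frac{0.33}e-0.67(3c-1)\Big)\frac\ell T\ \ge\ 0.67c\ >\ 0.2636\ >\ \frac1{3.8}.
\]
Apply Lemma~\ref{lem:yield} to each value of the coin, and use $\sum_{i,\ell}b_{ia\ell}/M_a=\min\{1,\bar y_a\}$.
\end{proof}

\section{Many Plays per Slot: Tight Bounds}
\label{sec:large}
When $K$ is large, a slightly thinned collection of independent policies rarely asks for more than $K$ plays. In this section $K\ge2$ and
\[
\eps=2\sqrt{\ln K/K}.
\]

\paragraph{Roadmap:}
Section~\ref{sec:gap} determines the limiting gap of $\lpavg$. Section~\ref{sec:shorten} proves that $\lpslot$ is stable when the horizon is shortened. Section~\ref{sec:reserve} rounds $\lpslot$ and gives a matching example.

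\begin{lemma}\label{lem:overflow}
Suppose $\eps\le1$. Let $N$ be a sum of independent Bernoulli variables with $\E[N]\le(1-\eps)K$. Then $\Pr[N\ge K]\le\E\lfloor N/K\rfloor\le K^{-2}$.
\end{lemma}
\begin{proof}
Since $\eps K\ge1$, we have $x/K\le e^{x/K-1}\le e^{\eps(x-K)}$ for $x\ge K$. So $\lfloor N/K\rfloor\le e^{\eps(N-K)}$ always. Using $(1-\eps)e^\eps\le1-\eps^2/2$,
\[
\E[e^{\eps(N-K)}]\le\exp\big((1-\eps)K(e^\eps-1)-\eps K\big)\le e^{-\eps^2K/2}=K^{-2}.\qedhere
\]
\end{proof}

\subsection{The Gap of the Averaged Relaxation}
\label{sec:gap}
\begin{theorem}\label{thm:e}
There is a polynomial time irrevocable policy with \simult\ feedback whose expected reward is at least $\big((1-\eps)/e-K^{-2}\big)\lpavg$.
\end{theorem}
\begin{proof}
We may assume $\eps<1$. Take the jobs of Section~\ref{sec:all}. Independently keep each job with probability $1-\eps$, and give it a delay $D_i$ uniform in $\{0,\dots,T-1\}$. Call this the \emph{ideal} schedule. In any slot it runs at most $(1-\eps)\sum_im_i\le(1-\eps)K$ jobs in expectation.

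Drop job $i$ if the ideal schedule runs at least $K$ other jobs in slot $D_i+1$. A dropped job is simulated instead of played. This does not change the law of the ideal schedule, because the decision precedes the first outcome of the job. Among the jobs really played in a slot, one that started last found all the others running. So there are at most $K$ of them.

Fix a target $a$ and a slot $t$, and put $\mu=\min\{1,\bar y_a\}$. Mark each job independently with probability $1/M_a$. Let $\eta$ be the expected number of marked jobs that cover $a$ in slot $t$ of the ideal schedule. For a uniform delay, $\psi_{i\ell}(t)=\min\{t,\ell\}/\ell$ lies in $[t/T,1]$. So \eqref{eq:layers} gives $(1-\eps)\mu t/T\le\eta\le\mu$.

Given its own delay, coins and outcomes, a job is dropped with probability at most $K^{-2}$, by Lemma~\ref{lem:overflow}. Hence $a$ is really covered in slot $t$ with probability at least
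\[
h(\eta)-K^{-2}\eta\ \ge\ \mu\big((1-\eps)h(t/T)-K^{-2}\big).
\]
The theorem follows from $\sum_{t=1}^Th(t/T)\ge T/e$.
\end{proof}

\paragraph{Tight example for the relaxation.}
Consider \maxmab\ with $n=(K-1)T$ arms and no budgets. Each arm is good with probability $1/n$. A good arm always pays $1$, and any other arm always pays $0$. Playing each arm once and continuing with the good ones takes $n+T-1\le KT$ plays in expectation and gives $\bar y=1$. So $\lpavg=T$.

By the end of slot $t$, any policy has tried at most $Kt$ arms. So it earns at most $1-(1-1/n)^{Kt}$ in expectation in that slot. As $T\to\infty$, the average of these bounds tends to $\int_0^1h\big(\frac{K}{K-1}x\big)dx=1/e+O(1/K)$. Together with Theorem~\ref{thm:e}, this shows that the worst-case ratio $\lpavg/\OPT$ tends to $e$.

\subsection{Shortening the Horizon}
\label{sec:shorten}
The policies in a solution of $\lpslot$ may pause and resume many times. If $T$ is large, an arm is then likely to meet an overflow at some point, so we cannot afford to drop it when it does. We will serve the excess plays in spare slots instead, and so we must plan for a shorter horizon.

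Cutting off the end of a solution is not obviously safe, since its value may be concentrated there. Cutting out slots in the middle removes observations on which later decisions depend. The next proof cuts in the middle and lets the affected arms catch up.

\begin{lemma}\label{lem:shorten}
For $0<\delta\le1/6$ and every integer $0\le g\le\delta^3T$,
\[
\lpslot(T-g)\ \ge\ (1-6\delta)\,\lpslot(T).
\]
\end{lemma}
\begin{proof}
Assume $g\ge1$. Take an optimal solution for horizon $T$, with value $V=\sum_t\Phi(y(t))$, and call its policies \emph{old}. Let $b=\lceil g(1+\delta^{-1}+\delta^{-2})\rceil$, so that $b\le2g/\delta^2\le2\delta T$. The horizon contains $\lfloor T/b\rfloor\ge1/(4\delta)$ disjoint intervals of $b$ slots. One of them, $J$, satisfies
\begin{equation}\label{eq:window}
\sum_{t\notin J}\Phi(y(t))\ \ge\ (1-4\delta)V.
\end{equation}
Let $I$ consist of the first $g$ slots of $J$. We construct \emph{new} policies that never play in $I$.

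\smallskip\noindent\textbf{The new policies.}
Run the old and the new policy of an arm on the same outcomes. The new policy knows the coins of the old one and has further coins of its own. Let $\nu_t$ and $\sigma_t$ be the numbers of old and new plays before slot $t$. Both are stopping times for $(\mathcal G_j)$. The arm is \emph{behind} at $t$ if $\sigma_t<\nu_t$. In a slot $t\notin I$ the new policy acts as follows.
\begin{itemize}
\item If the arm is not behind, it plays exactly when the old policy does.
\item If the arm is behind, it plays with probability $\pi_t$.
\end{itemize}
These rules maintain $\sigma_t\le\nu_t$. They can be implemented, because the coins and the first $\sigma_t$ outcomes determine whether and when the old policy makes play number $\sigma_t+1$. In particular, being behind at $t$ is an event in $\mathcal G_{\sigma_t}$, and an arm that is behind is not exhausted.

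The numbers $\pi_t$ are deterministic and common to all arms. We fix them in order of time. Let $\pi_t$ be the largest value in $[0,1]$ for which the expected number $x'(t)$ of new plays is at most $(1+\delta)K$. The value $0$ is feasible, since $x(t)\le K$. Call a slot $t\notin I$ \emph{congested} if $\pi_t<1$, and \emph{free} otherwise. In a congested slot $x'(t)=(1+\delta)K$. All slots before $I$ are free, since no arm is behind there.

\smallskip\noindent\textbf{Few slots are congested.}
The expected total backlog, which is the sum of $\E[\nu_t-\sigma_t]$ over the arms, starts at $0$ and is never negative. It changes by $x(t)-x'(t)$ in slot $t$. It grows by at most $gK$ during $I$. It does not grow in a free slot, where each new policy plays whenever the old one does. It falls by at least $\delta K$ in a congested slot. So at most $g/\delta$ slots are congested.

\smallskip\noindent\textbf{Comparing the rewards.}
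Let $y'(t)$ be the coverage vector of the new policies. For $t\notin I$, let $r(t)$ and $r'(t)$ be the parts of $y(t)$ and $y'(t)$ that come from arms that are behind at $t$. An arm that is not behind has the same outcome under both policies, so
\[
y(t)-r(t)=y'(t)-r'(t).
\]
Let $s$ be a free slot after $I$, and let $t\ge s$. After $I$, an arm that has caught up never falls behind again. So an arm that is behind at $t$ was behind at $s$. Since $\sigma_s\le\nu_t$, Lemma~\ref{lem:early} gives
\begin{align*}
\Pr[\text{behind at $t$, and an old play covers $a$ in slot $t$}]
&\le\Pr[\text{behind at $s$, and outcome $\nu_t+1$ covers $a$}]\\
&\le\Pr[\text{behind at $s$, and outcome $\sigma_s+1$ covers $a$}].
\end{align*}
As $\pi_s=1$, the last expression is the contribution of this arm to $r'_a(s)$. Summing over the arms, we get $r(t)\le r'(s)$ coordinatewise. Taking $s=t$ shows that $y(t)\le y'(t)$ in every free slot after $I$. Before $I$ we have $y(t)=y'(t)$.

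Let $V'=\sum_{t\notin I}\Phi(y'(t))$. The set $J\setminus I$ contains at least $b-g-g/\delta\ge g/\delta^2$ free slots. So one of them, $s$, has $\Phi(y'(s))\le\delta^2V'/g$. Every congested slot $t\notin J$ comes after $s$, and hence satisfies $y(t)\le y'(t)+y'(s)$. By \eqref{eq:window} and the monotonicity and subadditivity of $\Phi$,
\[
(1-4\delta)V\ \le\ V'+\frac g\delta\cdot\frac{\delta^2V'}g\ =\ (1+\delta)V'.
\]
Finally, delete the slots of $I$, and use each new policy with probability $1/(1+\delta)$. This is feasible for $\lpslot(T-g)$. By concavity its value is at least
\[
\frac{V'}{1+\delta}\ \ge\ \frac{1-4\delta}{(1+\delta)^2}\,V\ \ge\ (1-6\delta)V.\qedhere
\]
\end{proof}

\subsection{The Final Policy and a Matching Lower Bound}
\label{sec:reserve}
\policybox{\textbf{Policy \textsc{Reserve}}
\begin{enumerate}
\item Let $g=\lfloor\eps^3T\rfloor$ and solve $\lpslot(T-g)$. Call the slots of this solution \emph{rounds}.
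\item Keep each single-arm policy independently with probability $1-\eps$. The kept policies use independent coins.
\item For $\tau=1,\dots,T-g$, find the $N_\tau$ policies that ask to play in round $\tau$. Make these plays in the next $\lceil N_\tau/K\rceil$ slots, at most $K$ in each.
\item Stop if slot $T$ ends before all rounds are complete.
\end{enumerate}}

\begin{theorem}\label{thm:large}
For every $K\ge2$ there is a polynomial time policy with \simult\ feedback whose expected reward is at least
\[
\Big(1-\frac1e-11\sqrt{\frac{\ln K}K}\,\Big)\,\lpslot(T).
\]
\end{theorem}
\begin{proof}
If $\eps>1/6$ the coefficient is negative. So assume $\eps\le1/6$ and use Policy \textsc{Reserve}. For the analysis, let all rounds run to completion, and let $F$ be the event that they need more than $T$ slots. Splitting a round over several slots cannot decrease its reward. So outside $F$, the policy earns at least the weight covered in each round.

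Let $N_\tau^{-i}$ count the plays of round $\tau$ by arms other than $i$. Then $\lceil N_\tau/K\rceil\le1+\lfloor N_\tau^{-i}/K\rfloor$. Hence $F$ implies, for every $i$, the event
\[
F_i=\Big\{\sum_\tau\lfloor N_\tau^{-i}/K\rfloor\ge g+1\Big\},
\]
which is independent of arm $i$. By Lemma~\ref{lem:overflow} and Markov's inequality,
\[
\Pr[F_i]\ \le\ \frac{TK^{-2}}{\eps^3T}\ \le\ \eps,
\]
where we used $\eps^4\ge K^{-2}$.

Fix a target $a$ and a round $\tau$, and write $y=y_a(\tau)$. The probability that $F$ occurs and $a$ is covered in round $\tau$ is at most $\eps$. It is also at most $\sum_i\Pr[F_i]\Pr[\text{$i$ covers $a$ in round $\tau$}]\le\eps y$. Since the arms are independent, the probability that $a$ is covered in round $\tau$ and $F$ does not occur is at least
\[
h((1-\eps)y)-\eps\min\{1,y\}\ \ge\ \big((1-\eps)(1-1/e)-\eps\big)\min\{1,y\}.
\]
Multiply by $w_a$, sum over $a$ and $\tau$, and apply Lemma~\ref{lem:shorten} with $\delta=\eps$. The expected reward is at least $\lpslot(T)$ times
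\[
\big((1-\eps)(1-1/e)-\eps\big)(1-6\eps)\ \ge\ 1-1/e-5.5\,\eps.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:tight}
For \maxmab\ in the \allpay\ model, the worst-case ratio of the \oneat\ optimum to the \simult\ optimum tends to $e/(e-1)$ as $K\to\infty$.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:large} and Lemma~\ref{lem:relax}. For the lower bound, let $T=K^2$, $n=T+K$ and $p=K^{-1/2}$. Each play independently pays $1$ with probability $p$ and $0$ otherwise. Each arm has budget $1$, so it is exhausted by its first success.

With \oneat\ feedback, play unexhausted arms in each slot until one succeeds or $K$ have been tried. At most one arm is exhausted per slot, so $K$ arms are always available. This earns $T(1-(1-p)^K)=(1-o(1))T$.

Suppose a \simult\ policy plays $k_t$ unexhausted arms in slot $t$. There are at most $n$ successes in all, so $p\sum_t\E[k_t]\le n$. By Jensen's inequality its expected reward is
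\[
\sum_t\E\big[1-(1-p)^{k_t}\big]\ \le\ T\big(1-(1-p)^{n/(pT)}\big)=(1-1/e+o(1))\,T.\qedhere
\]
\end{proof}

\paragraph{Remark:}
For general coverage rewards, $e/(e-1)$ is also a computational limit against the \simult\ optimum. With $T=1$ and deterministic outcomes the problem is maximum coverage, for which every smaller constant ratio is NP-hard~\cite{Feige}. Additive rewards are the other extreme, in which each target can be covered by only one arm. There $h((1-\eps)y)$ can be replaced by $(1-\eps)y$ in the proof of Theorem~\ref{thm:large}, and the guarantee becomes $1-16\sqrt{\ln K/K}$.

\section{\maxmab\ when Only the Collected Value is Charged}
\label{sec:omc}
We use the \onlymax\ model in the following form. After the plays of a slot, the policy chooses at most one of the played arms, as in~\cite[Section~6.4]{GM}. The total reward from arm $i$ is the sum of its chosen values, capped at its budget $B_i$. Let $\OPT$ now denote the \oneat\ optimum of this problem. Counting each value $q$ of arm $i$ as $\min\{q,B_i\}$ changes no total reward, so we assume $q\le B_i$.

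As in~\cite{GM}, we pass to \allpay\ by ignoring small values. We use a single threshold and do not round the values.

\begin{definition}
For $\theta>0$, the instance $\mathcal I_\theta$ has the same arms and the following payoffs. A value $q<\theta$ pays $0$. A value $q\ge\theta$ of arm $i$ pays $\min\{q,B_i-P\}$, where $P$ is the sum of all earlier payoffs of that arm, whether or not they were the maximum of their slots.
\end{definition}

The sum $P$ is determined by the multiset of observed values, so the state spaces are unchanged. It never decreases, so $\mathcal I_\theta$ satisfies \eqref{eq:super}. A policy for $\mathcal I_\theta$ earns at least as much in the \onlymax\ model if in each slot it chooses the arm with the largest positive payoff, when there is one. Indeed, each payoff is at most the observed value, and the payoffs of arm $i$ sum to at most $B_i$.

\begin{lemma}\label{lem:omc}
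If $2\theta T\le\OPT$, then the value of $\lpavg$ for $\mathcal I_\theta$ is at least $2(\sqrt2-1)\,\theta T$.
\end{lemma}
\begin{proof}
Take the single-arm policies induced by the optimal policy. They make at most $KT$ plays in expectation. The chosen values below $\theta$ contribute at most $\theta T$ to $\OPT$. The remaining reward from arm $i$ is at most the sum of all its observed values $q\ge\theta$, capped at $B_i$. This capped sum is its total payoff in $\mathcal I_\theta$. So the expected sum of all payoffs is at least $\OPT-\theta T\ge\theta T$.

Call a positive payoff \emph{large} if it is at least $\theta$, and \emph{small} otherwise. Let $xT$ be the expected number of large payoffs. Let $V_1$ and $V_2$ be the expected sums of the large and the small payoffs. Then $V_1\ge x\theta T$ and $V_1+V_2\ge\theta T$. A small payoff uses up the budget of its arm, and the first positive payoff of an arm is large. So the expected number of small payoffs is at most $xT$.

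It suffices to give a fractional selection of payoffs with expected size at most $T$ and the claimed value. If $x\ge1$, a $1/x$ fraction of the large payoffs has value at least $\theta T$. If $x\le1/2$, select all positive payoffs, which again gives at least $\theta T$. Otherwise select all large payoffs and a fraction $\kappa=(1-x)/x$ of the small ones. The value is
\[
\kappa(V_1+V_2)+(1-\kappa)V_1\ \ge\ \big(\kappa+(1-\kappa)x\big)\theta T=\Big(\frac1x+2x-2\Big)\theta T\ \ge\ 2(\sqrt2-1)\,\theta T.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:omc}
For \maxmab\ in the \onlymax\ model, there is a polynomial time irrevocable policy with \simult\ feedback whose expected reward is at least $\OPT/9.2$.
\end{theorem}
\begin{proof}
Let $\mu$ be the largest prior mean of the capped value of an arm; we may assume $\mu>0$. Then $\mu\le\OPT\le nT\mu$. So a geometric grid of $O(\log(2nT))$ thresholds contains a $\theta$ with $2\theta T\le\OPT\le1.001\cdot2\theta T$. Solve $\lpavg$ for every threshold in the grid, and run Policy \textsc{Machines} on the instance with the largest value. By Lemma~\ref{lem:omc} and Theorem~\ref{thm:all}, the ratio is at most $3.8\cdot1.001\cdot(\sqrt2+1)<9.2$.
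\end{proof}

\section{Conclusions}
Simultaneous plays achieve a $3.8$-approximation to the \oneat\ optimum of \maxmab\ for every $K$, and achieve the optimal ratio $e/(e-1)$ in the limit of large $K$.

We do not know the best ratio for fixed $K$. The worst-case gap of $\lpavg$ over all $K$ lies between $e$ and $3.8$, and our explicit bound for Policy \textsc{Reserve} improves on $3.8$ only when $K$ is in the thousands. It is also open whether \maxmab\ has an approximation scheme when a \simult\ policy is compared with the best \simult\ policy.

\end{document}
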